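# A Mazur–Ulam Theorem for the Symmetric Functional W in Reflexive Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

We determine all bijections between real reflexive smooth Banach spaces that preserve $W(x,y)=\langle Jx-Jy,x-y\rangle$. Up to a translation along a Hilbertian summand, each is the $\ell_2$-sum of a linear isometry and a duality mapping followed by a linear isometry. We also prove that a Legendre function of finitely many variables is determined by its symmetrized Bregman distance, up to affine changes and a partial Legendre transform. The local version of this last statement is false.

## 1. Introduction

Unless otherwise stated, $X$ and $Y$ are real reflexive smooth Banach spaces and $J$ is the normalized duality mapping. Put

$$V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2,$$

$$W(x,y)=\tfrac12\big(V(Jx,y)+V(Jy,x)\big)=\langle Jx-Jy,x-y\rangle. \tag{1}$$

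For a set $C$, a number $\rho\ge0$ and a bifunction $F$ vanishing on the diagonal, Bounkhel [1] proposed three equilibrium problems:

$$\text{find }\bar x\in C\text{ with }F(\bar x,x)+\rho\,k_i(\bar x,x)\ge0\quad\text{for all }x\in C, \tag{GEP$i$}$$

where $k_1(x,y)=V(Jx,y)$, $k_2(x,y)=V(Jy,x)$ and $k_3=W$. Each kernel stands in for the squared distance of a Hilbert space, and only $W$ is symmetric. We ask how much of the space $W$ remembers. Call a bijection $T:X\to Y$ a *$W$-isometry* if $W(Tx,Ty)=W(x,y)$ for all $x,y$. These are exactly the changes of variable that respect every problem (GEP3).

A $W$-isometry need not be affine. If $X$ is also strictly convex, then $J:X\to X^*$ is one. Since $W$ is additive over $\ell_2$-sums, we may even dualize a single summand. Thus, for $1<p<\infty$ with $p\ne2$, the space $\ell_p\oplus_2\ell_{p'}$ is $W$-isometric to $\ell_p\oplus_2\ell_p$, although it is isomorphic neither to that space nor to its dual. Further examples are the translations by elements of

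$$H_X=\{h\in X:\ J(x+h)=Jx+Jh\ \text{ for all }x\in X\},$$

which is the largest Hilbertian $\ell_2$-summand of $X$ (Lemma 1).

Theorem 10 shows that there is nothing else. Every $W$-isometry has the form

$$T(x_1+x_2)=U_1x_1+U_2Jx_2+b, \tag{2}$$

where $X=X_1\oplus_2X_2$, $Y=Y_1\oplus_2Y_2$, the maps $U_1:X_1\to Y_1$ and $U_2:X_2^*\to Y_2$ are surjective linear isometries, and $b\in H_Y$. This resembles Kadison's splitting of a Jordan isomorphism of von Neumann algebras into an isomorphism and an anti-isomorphism [2]. Theorem 13 is the counterpart for all Legendre functions in finite dimensions. Neither theorem assumes second derivatives or continuity of $T$.

To our knowledge, the question has not been considered for general norms or general convex functions. The closest earlier work is the following.

1. In Hilbert spaces $W(x,y)=\|x-y\|^2$, and (2) is the elementary case of the Mazur–Ulam theorem [3].
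2. Preservers of nonsymmetric kernels were studied by Ilišević and Turnšek [4] for $|\langle Jx,y\rangle|$, and by Molnár, Pitrik and Virosztek [5] for matrix Bregman divergences. The kernel $k_1$ reveals the linear structure at once, because $k_1(x,\cdot)-k_1(x',\cdot)$ is affine. Symmetrization destroys this property.
3. Molnár and Szokol [6] treated a family of distance measures on positive definite matrices which includes the symmetrized Bregman distance of $-\log\det$. That distance is preserved by inversion, which is the gradient map up to sign. Their method uses the Jordan triple product, whereas Theorem 13 needs no algebraic structure.
4. Viewing a monotone graph inside a space with an indefinite quadratic form is standard; see Minty [7], Simons [8], and Harvey and Lawson [9]. The main case we must exclude is that of a graph with complex tangent spaces. In the smooth finite-dimensional setting this is special Kähler geometry, as described by Baues and Cortés [10], and Lu [11] proved that complete examples are flat.

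Our method is to extend a $W$-isometry to a linear map of $X\times X^*$ and to measure its failure to have the form (2) by a skew operator. A functional calculus turns this operator into a complex structure on a summand. A reduction to finite dimensions and Liouville's theorem then show that the summand is a Hilbert space.

## 2. Main Results

Give $Z=Z_X=X\times X^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$. For $u=(x,x^*)$ and $v=(y,y^*)$, put

$$[u,v]=\tfrac12\big(\langle x^*,y\rangle+\langle y^*,x\rangle\big),\qquad q(u)=[u,u],\qquad Ku=(x,-x^*).$$

The words *orthogonal*, *skew* and *self-adjoint* refer to this form. Thus $K$ is a skew involution. By reflexivity, $J$ is onto and every continuous functional on $Z$ has the form $[w,\cdot]$.

Let $L=L_X$ be the graph of $J$. It is closed, and $tL=L$ for $t\ne0$. For an $\ell_2$-sum, $Z$ and $L$ are the products of the corresponding objects of the summands. For $u=(x,Jx)$ and $v=(y,Jy)$, we have $W(x,y)=q(u-v)$ and $V(Jx,y)=q(u-v)+2[Ku,v]$. Since $V\ge0$,

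$$|[Ku,v]|\le\tfrac12\,q(u-v)\qquad(u,v\in L). \tag{3}$$

We use three classical results.

- **(a)** (Brøndsted–Rockafellar [12].) Every $(z,z^*)\in Z$ lies within distance $V(z^*,z)^{1/2}$ of some point of $L$.
- **(b)** (Bernstein; see [13, Chapter 11].) If an entire function of exponential type at most $\tau$ is bounded by $m$ on $\mathbb R$, then its $k$th derivative is bounded there by $\tau^km$.
- **(c)** (Mean ergodic theorem; see [14, Section V.4].) If $N$ is a bounded operator on a reflexive space and $\sup_t\|e^{tN}\|<\infty$, then the space is $\ker N\oplus\overline{\operatorname{ran}N}$.

**Lemma 1.** *Let $D=D_X=\{d\in Z:L+d=L\}=\{(h,Jh):h\in H_X\}$.*

1. *$L^\perp=KD$.*
2. *$H_X$ is a Hilbert space and $X=H_X\oplus_2X_0$, where $L_{X_0}=L\cap D^\perp$ and $H_{X_0}=\{0\}$.*
3. *The form is nondegenerate on $\operatorname{span}L$, and this span is dense in $Z$ if $H_X=\{0\}$.*

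*Proof.* Since $L$ is closed and invariant under nonzero scalars, $D$ is a closed linear subspace contained in $L$. For $d\in D$ and $u\in L$, apply (3) to $u+td$ and $td$. This gives $|t\,[Ku,d]|\le q(u)/2$ for all $t$, so $Kd\perp L$.

Conversely, let $d=(h,h^*)$ satisfy $Kd\perp L$, that is, $\langle Jx,h\rangle=\langle h^*,x\rangle$ for all $x$. Integrating along $x+th$ gives

$$\|x+h\|^2=\|x\|^2+2\langle h^*,x\rangle+\langle h^*,h\rangle. \tag{4}$$

Differentiating in $x$ gives $J(x+h)=Jx+h^*$, so $d\in D$.

By (4), the closed subspace $H_X$ is a Hilbert space. Put $X_0=\{x:\langle Jh,x\rangle=0\text{ for all }h\in H_X\}$. The Riesz theorem gives $X=H_X\oplus X_0$, and (4) shows that this is an $\ell_2$-sum. Since $[(h,Jh),(x,Jx)]=\langle Jh,x\rangle$, we have $L_{X_0}=L\cap D^\perp$. Also $H_{X_0}\subset H_X\cap X_0=\{0\}$.

Finally, $q$ is negative definite on $L^\perp=KD$, so $L^\perp\cap\operatorname{span}L=\{0\}$. If $D=\{0\}$, density follows from the Hahn–Banach theorem. ∎

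The next lemma recovers the topology of $Z$ from $L$ and the form. The function $m^2$ in it is the Fitzpatrick function of $J$ (see [8]).

**Lemma 2.** *Put $m(w)=\sup\{|[w,u]|:u\in L,\ q(u)\le1\}$. Then*

$$m(w)^2+|q(w)|\le\|w\|^2\le8\big(m(w)^2+|q(w)|\big)\qquad(w\in Z).$$

*Consequently, a linear map defined on a subspace containing $L_X$, which preserves the form and maps $L_X$ onto $L_Y$, has norm at most $3$.*

*Proof.* Let $w=(a,a^*)$. Both $m(w)^2$ and $|q(w)|$ are at most $\|w\|^2/2$. Testing with $u=(a,Ja)$ gives $\|a\|^2+q(w)\le2m(w)\|a\|$, whence $\|a\|^2\le4m(w)^2+2|q(w)|$. Testing with a point $(x,a^*)\in L$ gives the same bound for $\|a^*\|^2$. The last assertion holds because such a map preserves $m$ and $q$. ∎

**Proposition 3.** *Let $T:X\to Y$ be a $W$-isometry. Then $b=T0$ belongs to $H_Y$, and $T-b$ is the direct sum of a linear isometry of $H_X$ onto $H_Y$ and a $W$-isometry of $X_0$ onto $Y_0$. If $H_X=\{0\}$, then $(x,Jx)\mapsto(Tx,JTx)$ extends to a Banach space isomorphism $\Psi:Z_X\to Z_Y$ which preserves the form.*

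*Proof.* Put $d=(b,Jb)$ and $\Psi(x,Jx)=(Tx,JTx)-d$. By polarization, $[\Psi u,\Psi v]=[u,v]$ on $L_X$. The image $L_Y-d$ has the same span as $L_Y$. By Lemma 1(3), a combination $\sum c_ju_j$ vanishes if and only if $\sum c_j\Psi u_j$ does. Hence $\Psi$ extends to a linear bijection between the two spans.

Since $L_X=-L_X$, we obtain $L_Y-d=-(L_Y-d)=L_Y+d$. Thus $d\in D_Y$ and $\Psi L_X=L_Y$. It follows that $\Psi$ maps $D_X$ onto $D_Y$ and $L_X\cap D_X^\perp$ onto $L_Y\cap D_Y^\perp$. This gives the direct sum. If $H_X=\{0\}$, then $H_Y=\{0\}$ and both spans are dense. Lemma 2, applied to $\Psi$ and $\Psi^{-1}$, gives the extension. ∎

**Definition 4.** A bounded operator $S$ on $Z$ is *admissible* if, for some $c>0$,

$$|[KSu,v]|\le c\,q(u-v)\qquad(u,v\in L). \tag{5}$$

A bounded operator $N$ on $Z$ is a *twist* if it is skew, $NK=-KN$, and $e^{tN}L=L$ for all real $t$.

The admissible operators form a vector space, which contains the identity by (3). The following proposition replaces differentiation of $J$. Its last step is the usual tangency argument for flow invariance [15].

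**Proposition 5.** *If $S$ is admissible, then $e^{tS}L=L$ for all real $t$.*

*Proof.* Fix $u=(x,x^*)\in L$, write $Su=(a,a^*)$, and put $\gamma=\langle a^*,a\rangle$. Taking $v=u$ in (5) gives $[KSu,u]=0$. Therefore

$$|\langle y^*-x^*,a\rangle-\langle a^*,y-x\rangle|\le2c\,\langle y^*-x^*,y-x\rangle\qquad((y,y^*)\in L). \tag{6}$$

Let $0<s\le1/(4c)$ and put $\alpha(s)=\langle J(x+sa)-x^*,a\rangle\ge0$. By (6), $|\alpha(s)-s\gamma|\le2cs\,\alpha(s)$. Hence $\alpha(s)\le2s\gamma$, and then

$$\alpha(s)\le s\gamma+4cs^2\gamma.$$

Choose $y_s$ with $Jy_s=x^*+sa^*$. The same argument gives the same bound for $\langle a^*,y_s-x\rangle$. The number $\langle a^*,y_s\rangle$ is a subgradient of the convex function $s\mapsto\frac12\|x^*+sa^*\|^2$. Integrating, we obtain for $0<t\le1/(4c)$

$$\tfrac12\|x+ta\|^2\le\tfrac12\|x\|^2+t\langle x^*,a\rangle+\tfrac12t^2\gamma+\tfrac43ct^3\gamma,$$

$$\tfrac12\|x^*+ta^*\|^2\le\tfrac12\|x^*\|^2+t\langle a^*,x\rangle+\tfrac12t^2\gamma+\tfrac43ct^3\gamma.$$

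Add these inequalities and subtract $\langle x^*+ta^*,x+ta\rangle$. All terms of order at most two cancel, leaving $V(x^*+ta^*,x+ta)\le\frac{16}3ct^3\gamma$. By (a), some point of $L$ lies within $c't^{3/2}\|u\|$ of $u+tSu$, where $c'$ depends only on $c$ and $\|S\|$.

Now fix $t>0$ and a large integer $n$. Starting from $u_0=u$, choose $u_{j+1}\in L$ within $c'(t/n)^{3/2}\|u_j\|$ of $(\mathrm{Id}+tS/n)u_j$. The points $u_0,\dots,u_n$ are bounded independently of $n$, and

$$\|u_n-(\mathrm{Id}+tS/n)^nu\|=O(n^{-1/2}).$$

Since $L$ is closed, $e^{tS}u\in L$. The same applies to $-S$. ∎

**Lemma 6.** *Let $P$ be a bounded self-adjoint projection commuting with $K$, and suppose that $e^{tP}L=L$ for all $t$. Then $X=X_1\oplus_2X_2$, with $PZ=Z_{X_1}$ and $\ker P=Z_{X_2}$.*

*Proof.* The algebraic assumptions give $P(x,x^*)=(Qx,Q^*x^*)$ for a projection $Q$ on $X$. Let $u=(x,Jx)$. The point $e^{tP}u=u-Pu+e^tPu$ lies in $L$. Letting $t\to-\infty$ gives $u-Pu\in L$. Dividing by $e^t$ and letting $t\to\infty$ gives $Pu\in L$. Hence

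$$\|x\|^2=q(Pu)+q(u-Pu)=\|Qx\|^2+\|x-Qx\|^2.$$

Take $X_1=QX$ and $X_2=\ker Q$. ∎

We next need Minty's description of monotone graphs [7]. Let $E$ be an $n$-dimensional vector space and let $G\subset E\times E^*$ be maximal monotone. Choose an orthogonal decomposition $E\times E^*=Z_+\oplus Z_-$ with $\pm q$ positive definite on $Z_\pm$. Both summands have dimension $n$. Monotonicity says that $G$ is the graph of a $1$-Lipschitz map $\phi$ from a subset of $Z_+$ to $Z_-$. By maximality and Kirszbraun's theorem, $\phi$ is defined on all of $Z_+$.

By Rademacher's theorem, $G$ has an $n$-dimensional tangent space $\mathcal T$ at almost every point, and $q\ge0$ on $\mathcal T$. Here "almost every" refers to $n$-dimensional Hausdorff measure, so it does not depend on the decomposition.

**Lemma 7.** *Let $G$ be as above.*

1. *Let $S$ be invertible and skew. Suppose that, for some $\psi:G\to\mathbb R$ and $c>0$,*
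$$|[Su,v]+\psi(u)-\psi(v)|\le c\,q(u-v)\qquad(u,v\in G). \tag{7}$$
*Then $S\mathcal T=\mathcal T^\perp$ almost everywhere.*
2. *If $I$ is skew, $I^2=-\mathrm{Id}$, and $I\mathcal T=\mathcal T$ almost everywhere, then $G$ is an affine subspace.*

*Proof.* (1) Let $u\in G$ correspond to a point of differentiability of $\phi$, and let $\xi,\eta$ be tangent at $u$. Divide each side of the triangle $0,\xi,\eta$ into $k$ equal parts, obtaining a closed polygon $(\zeta_j)$. Choose $u_j=u+t\zeta_j+o(t)$ in $G$ and sum (7) around the polygon. The terms containing $\psi$ cancel, and skewness gives

$$\sum_j[Su_j,u_{j+1}]=\sum_j[S(u_j-u),u_{j+1}-u]=t^2[S\xi,\eta]+o(t^2).$$

Thus $|[S\xi,\eta]|\le c\,\big(q(\xi)+q(\eta)+q(\xi-\eta)\big)/k$. Letting $k\to\infty$ gives $S\mathcal T\subset\mathcal T^\perp$, and the dimensions agree.

(2) The operator $I$ makes $E\times E^*$ a complex vector space on which $[\cdot,\cdot]$ is the real part of a nondegenerate Hermitian form. We may therefore choose $Z_\pm$ to be complex subspaces. The Lipschitz map $\phi$ then satisfies the Cauchy–Riemann equations almost everywhere, so it is entire. Its derivative is bounded, so it is affine by Liouville's theorem. ∎

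**Proposition 8.** *Suppose that $Z_X$ carries an admissible skew operator $I$ with $I^2=-\mathrm{Id}$ and $IK=-KI$. Then $H_X=X$.*

*Proof.* The operator $I$ interchanges the two factors of $Z_X$. Hence $I(a,\Gamma a')=(-a',\Gamma a)$ for an isomorphism $\Gamma:X\to X^*$. Since $I$ is skew, $\sigma(a,a')=\langle\Gamma a,a'\rangle$ is a nondegenerate alternating form. Put $\tau=\Gamma^{-1}J$. Written out, admissibility says that

$$|\sigma(\tau z,\tau z')-\sigma(z,z')|\le2c\,\sigma(\tau z-\tau z',z-z')\qquad(z,z'\in X). \tag{8}$$

Fix $x,y\in X$. Choose a finite-dimensional subspace $E$ on which $\sigma$ is nondegenerate and which contains $x$, $y$, $x+y$ and their images under $\tau$. Denote $\sigma$-orthogonal complements by a superscript $\sigma$, so that $X=E\oplus E^\sigma$. By Zorn's lemma, there is a subspace $\Lambda\subset E^\sigma$ which is maximal among those on which $\sigma$ vanishes. Maximality gives $\Lambda=E^\sigma\cap\Lambda^\sigma$. In particular, $\Lambda$ is closed and $\Lambda^\sigma=E\oplus\Lambda$.

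Give $E$ the norm $|e|=\operatorname{dist}(e,\Lambda)$. By reflexivity, each coset $e+\Lambda$ contains a point $z$ of least norm. Such points are characterized by $Jz|_\Lambda=0$, that is, by $\tau z\in E\oplus\Lambda$. For $h\in E$ we have $|e+h|\le\|z+h\|$, with equality at $h=0$. So the convex function $\frac12|\cdot|^2$ is differentiable at $e$, with derivative

$$J_Ee=Jz|_E=\sigma(\tau_Ee,\cdot)|_E,$$

where $\tau_Ee$ is the $E$-component of $\tau z$.

On $E\oplus\Lambda$, the form $\sigma$ depends only on the $E$-components. Therefore (8) holds in $E$ with $\tau_E$ in place of $\tau$. In other words, the operator $I_E$ defined from $\sigma|_E$ by the formula above is admissible for $(E,|\cdot|)$. Apply Lemma 7(1), with $\psi=0$, to $K$ and to $KI_E$. It gives $KI_E\mathcal T=\mathcal T^\perp=K\mathcal T$ almost everywhere on the graph of $J_E$. By Lemma 7(2), $J_E$ is linear, and hence so is $\tau_E$.

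The points $x$, $y$ and $x+y$ have their $\tau$-images in $E$. Each therefore has least norm in its coset, and $\tau_E$ agrees with $\tau$ at these three points. Thus $J(x+y)=Jx+Jy$. ∎

The next proof uses Bernstein's inequality twice. Its use to compare a norm with a spectral radius follows Browder [16].

**Proposition 9.** *If $H_X=\{0\}$, then every twist is zero.*

*Proof.* Let $S$ be any twist. The operators $e^{tS}$ preserve the form and $L$. Since $S$ anticommutes with $K$, (3) gives

$$|[Ke^{2tS}u,v]|=|[Ke^{tS}u,e^{tS}v]|\le\tfrac12q(u-v)\qquad(u,v\in L).$$

By (b), $|[KS^ku,v]|\le\frac12\|S\|^kq(u-v)$ for all $k$. Thus every real polynomial in a twist is admissible. By Proposition 5, every odd real polynomial in a twist is again a twist.

Also $\|e^{tS}\|\le3$ by Lemma 2. So the spectrum of the complexification of $S$ is imaginary. For $\ell\in Z^*$ and $w\in Z$, the function $t\mapsto\ell(e^{tS}w)$ has exponential type at most the spectral radius $r(S)$. By (b), $\|S\|\le3r(S)$.

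Now let $N$ be a twist. These remarks and the spectral mapping theorem give

$$\|\varphi(N)\|\le3\max_{|s|\le\|N\|}|\varphi(is)|\qquad\text{for every odd real polynomial }\varphi. \tag{9}$$

By the Weierstrass theorem, choose odd real polynomials $\varphi_n$ such that $\varphi_n(is)$ is bounded by $2$ on this interval and tends to $i\operatorname{sign}s$, uniformly outside every neighborhood of $0$. Put $I_n=\varphi_n(N)$. By (9), $\|I_n\|\le6$, the sequence $I_nN^2$ converges in norm, and $(I_n^2+\mathrm{Id})N\to0$ in norm.

By (c), $Z=\ker N\oplus\overline{\operatorname{ran}N}$, and consequently $\overline{\operatorname{ran}N^2}=\overline{\operatorname{ran}N}$. Each $I_n$ vanishes on $\ker N$. Hence $I_n$ converges strongly to an operator $I$, and $P=-I^2$ is the projection onto $\overline{\operatorname{ran}N}$ along $\ker N$.

The operator $I$ is skew and anticommutes with $K$. Since $e^{tI_n}\to e^{tI}$ strongly and $L$ is closed, $I$ is a twist. Therefore $I$ and $P$ are admissible. Moreover, $P$ is self-adjoint and commutes with $K$. By Proposition 5 and Lemma 6, $PZ=Z_{X_1}$ for an $\ell_2$-summand $X_1$. Proposition 8 applies to the restriction of $I$ to $Z_{X_1}$. It gives $X_1=H_{X_1}\subset H_X=\{0\}$, so $N=0$. ∎

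We can now prove the first main theorem.

**Theorem 10.** *Let $X$ and $Y$ be real reflexive smooth Banach spaces. A bijection $T:X\to Y$ preserves $W$ if and only if there are decompositions $X=X_1\oplus_2X_2$ and $Y=Y_1\oplus_2Y_2$, surjective linear isometries $U_1:X_1\to Y_1$ and $U_2:X_2^*\to Y_2$, and a vector $b\in H_Y$ such that*

$$T(x_1+x_2)=U_1x_1+U_2Jx_2+b\qquad(x_1\in X_1,\ x_2\in X_2).$$

*Zero summands are allowed.*

*Proof.* Suppose that $T$ has this form. The space $X_2^*$ is smooth, being isometric to $Y_2$, and its duality mapping sends $Jx_2$ to $x_2$. So $J:X_2\to X_2^*$ preserves (1). Linear isometries and translation by $b$ also preserve (1), and $W$ is additive over $\ell_2$-sums.

For the converse, Proposition 3 lets us assume that $H_X=\{0\}$; the Hilbertian part is afterwards added to $X_1$. Let $\Psi$ be the isomorphism given by that proposition, and put

$$K'=\Psi^{-1}K_Y\Psi,\qquad R=KK',\qquad N=\tfrac12(R-R^{-1}). \tag{10}$$

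The operator $K'$ is a skew involution. Hence the adjoint of $R$ is $K'K=R^{-1}$, and $KRK=R^{-1}$. It follows that $N$ is skew and anticommutes with $K$.

Inequality (3) in $Y$ says that $|[K'u,v]|\le\frac12q(u-v)$ on $L_X$. Thus $R$ is admissible, and $e^{tR}L_X=L_X$ by Proposition 5. Exchanging the roles of $X$ and $Y$ shows that $\Psi R^{-1}\Psi^{-1}$ is admissible on $Z_Y$, so $e^{tR^{-1}}L_X=L_X$. Since $R$ and $R^{-1}$ commute, $N$ is a twist. By Proposition 9, $N=0$.

Consequently, $K$ and $K'$ commute, and $P=(\mathrm{Id}+R)/2$ is a self-adjoint projection commuting with both. It satisfies $e^{tP}L_X=L_X$. Lemma 6, applied to $P$ and to $\Psi P\Psi^{-1}$, gives $\ell_2$-decompositions with $\Psi Z_{X_j}=Z_{Y_j}$ for $j=1,2$.

On $Z_{X_1}$ we have $K'=K$, so $\Psi$ maps $X_1$ onto $Y_1$ and $X_1^*$ onto $Y_1^*$. On $Z_{X_2}$ we have $K'=-K$, so $\Psi$ maps $X_2^*$ onto $Y_2$ and $X_2$ onto $Y_2^*$. The first coordinate of $\Psi(x,Jx)$ is therefore $U_1x_1+U_2Jx_2$, with $U_1$ and $U_2$ linear and bijective. Finally,

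$$\|Tx\|^2=W(Tx,0)=W(x,0)=\|x\|^2.$$

Since $J$ is onto and preserves norms, $U_1$ and $U_2$ are isometries. ∎

Say that a bijection $T$ *carries* (GEP$i$) *to* (GEP$j$) if the following holds for all data $C,\rho,F$: a point $\bar x$ solves (GEP$i$) exactly when $T\bar x$ solves (GEP$j$) with data $T(C)$, $\rho$ and $F(T^{-1}\cdot,T^{-1}\cdot)$.

**Corollary 11.** *Let $T:X\to Y$ be a bijection.*

1. *$T$ carries (GEP3) to (GEP3) if and only if it has the form (2).*
2. *$T$ carries (GEP1) to (GEP1) if and only if it has the form (2) with $X_2=\{0\}$.*
3. *$T$ carries (GEP1) to (GEP2) if and only if it has the form (2) with $X_1=\{0\}$.*

*Proof.* Testing on two-point sets shows that $T$ carries (GEP$i$) to (GEP$j$) exactly when $k_j(Tx,Ty)=k_i(x,y)$. In all three cases $T$ then preserves $W$, and (1) follows. For a map of the form (2),

$$k_1(Tx,Ty)=k_1(x_1,y_1)+k_2(x_2,y_2).$$

The condition in (2) or (3) therefore says that $\langle Jx,y\rangle=\langle Jy,x\rangle$ on $X_2$ or on $X_1$, respectively. Then $J$ is a linear isometry on that summand, which can be merged with the other one. ∎

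**Corollary 12.**

1. *If $\dim X\ge2$ and $X$ has no nontrivial $\ell_2$-decomposition, then every $W$-isometry of $X$ onto $Y$ is either a linear isometry, or $J$ followed by a linear isometry of $X^*$ onto $Y$. This applies to $L_p(\mu)$ of dimension at least two, for $1<p<\infty$ and $p\ne2$.*
2. *Every bijection between the unit spheres of $X$ and $Y$ that preserves $W$ is the restriction of a map (2) with $b=0$.*

*Proof.* In (1), $H_X=\{0\}$, so $b=0$, and one of the two summands is zero. For $L_p(\mu)$ we use Behrends' theorem [17]: a real Banach space not isometric to $\ell_1^2$ has nontrivial $\ell_r$-decompositions for at most one $r$.

For (2), extend the map by positive homogeneity. The extension preserves $W$, because $W(sx,ty)=(s-t)^2+st\,W(x,y)$ for unit vectors $x,y$ and $s,t\ge0$. ∎

We now drop homogeneity and work in finite dimensions. A *Legendre function* is a strictly convex differentiable function $f$ on a nonempty open convex set $\Omega_f$, such that $|\nabla f(x)|\to\infty$ as $x$ approaches any boundary point. By [18, Sections 24–26 and 31], the graph $G_f$ of $\nabla f$ is maximal monotone. Moreover, $\nabla f$ is a homeomorphism onto an open convex set, on which the conjugate $f^*$ is a Legendre function with $\nabla f^*=(\nabla f)^{-1}$. The symmetrized Bregman distance of $f$ is

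$$W_f(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

**Theorem 13.** *Let $f$ and $g$ be Legendre functions in finite-dimensional real vector spaces $X$ and $Y$. A bijection $T:\Omega_f\to\Omega_g$ satisfies $W_g(Tx,Ty)=W_f(x,y)$ for all $x,y$ if and only if there are*

- *a decomposition $X=X_1\times X_2$ in which $\Omega_f=\Omega_{f_1}\times\Omega_{f_2}$ and $f(x_1,x_2)=f_1(x_1)+f_2(x_2)$, with $f_1,f_2$ Legendre, and*
- *an affine bijection $U:X_1\times X_2^*\to Y$,*

*such that $T(x_1,x_2)=U(x_1,\nabla f_2(x_2))$ and the function $g(U(x_1,x_2^*))-f_1(x_1)-f_2^*(x_2^*)$ is affine.*

*Proof.* Sufficiency follows from $\nabla f_2^*=(\nabla f_2)^{-1}$. For necessity, translate and subtract affine functions so that $0\in G_f$, $0\in G_g$ and $T0=0$.

*Step 1: linearization.* Let $(h,-h^*)$ be a nonzero element of $G_f^\perp$, so that $\langle\nabla f(x),h\rangle=\langle h^*,x\rangle$ on $\Omega_f$. Then $h\ne0$. Taking $x=th$ with small $t>0$ gives $\langle h^*,h\rangle>0$. Thus $q$ is negative definite on $G_f^\perp$. The span of $G_f$ is therefore nondegenerate, with signature $(n,n-k)$, where $n=\dim X$ and $k=\dim G_f^\perp$. The same holds for $g$.

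As in Proposition 3, the lift of $T$ to the graphs extends to a linear bijection between the spans which preserves the form. Comparing signatures gives $\dim Y=n$ and $\dim G_g^\perp=k$. Adding any isometry of $G_f^\perp$ onto $G_g^\perp$, we obtain a form-preserving isomorphism $\Psi:Z_X\to Z_Y$ with $\Psi G_f=G_g$.

Define $K'$, $R$ and $N$ by (10), and put $M=(R+R^{-1})/2$. The operator $M$ is self-adjoint and commutes with $K$ and $K'$. Hence $M(x,x^*)=(Ax,A^*x^*)$ for some operator $A$ on $X$. Also $N^2=M^2-\mathrm{Id}$.

The two Bregman distances between a pair of points are nonnegative and have sum $W_f$. Their difference is therefore at most $W_f$ in modulus. This is (7) on $G_f$, with $S=K$, $c=1/2$ and $\psi(x,x^*)=(f^*(x^*)-f(x))/2$. Using $g$ gives (7) with $S=K'$. By Lemma 7, $K\mathcal T=K'\mathcal T=\mathcal T^\perp$ almost everywhere. So $R$, $M$ and $N$ leave almost every $\mathcal T$ invariant.

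*Step 2: $A$ is diagonalizable over $\mathbb R$.* The pointwise Hessian of $f$ may be degenerate almost everywhere, so we use an averaged one. Identify $X$ and $X^*$ with $\mathbb R^n$. For $\lambda>0$, let $p=p_\lambda$ be the gradient of the Moreau envelope of the closed extension of $f$. The map $s\mapsto(s-\lambda p(s),p(s))$ is a bi-Lipschitz parametrization of $G_f$. On $\Omega_f$ we have $|p_\lambda|\le|\nabla f|$ and $p_\lambda\to\nabla f$ as $\lambda\to0$.

The matrix $\Theta=Dp$ is symmetric and positive semidefinite almost everywhere, and $\mathcal T=\{(h-\lambda\Theta h,\Theta h):h\in\mathbb R^n\}$. Since $KM\mathcal T\subset\mathcal T^\perp$, the matrix $\Theta A(\mathrm{Id}-\lambda\Theta)$ is symmetric. With $B=A-A^{\mathsf T}$, this reads

$$\Theta A-A^{\mathsf T}\Theta=\lambda\,\Theta B\Theta. \tag{11}$$

In the sense of distributions,

$$2(\Theta B\Theta)_{jl}=\partial_j\big(p^{\mathsf T}B\,\partial_lp\big)-\partial_l\big(p^{\mathsf T}B\,\partial_jp\big).$$

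The maps $p_\lambda$ are locally uniformly bounded in $\Omega_f$. The matrices $\Theta$ are bounded in $L^1_{\mathrm{loc}}(\Omega_f)$ uniformly in $\lambda$, because $\Theta\ge0$ and $\operatorname{tr}\Theta=\operatorname{div}p$. Hence the right side of (11) tends to zero in distributions.

Fix a nonzero test function $\chi\ge0$ in $\Omega_f$ and put $\overline\Theta=\int\chi\,D^2f$, where $D^2f$ is the Hessian measure. We obtain $\overline\Theta A=A^{\mathsf T}\overline\Theta$. The matrix $\overline\Theta$ is positive definite, since $f$ is affine on no segment. Thus $A$ is symmetric for an inner product, which proves the claim.

*Step 3: splitting.* The eigenspaces $Z^a=X^a\times(X^a)^*$ of $M$, indexed by its eigenvalues $a$, are mutually orthogonal and invariant under $K$ and $K'$. Their projections are polynomials in $M$, so they preserve almost every $\mathcal T$. Choose $Z_\pm$ compatibly with these eigenspaces. Then $D\phi$ is block diagonal almost everywhere, and each component of $\phi$ depends only on its own variable.

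Hence $G_f$ is the product of maximal monotone sets $G^a\subset Z^a$. Accordingly, $f$ is a direct sum of Legendre functions $f^a$ on the spaces $X^a$. Almost every tangent space $\mathcal T$ of $G^a$ is invariant under $N$ and orthogonal to $K\mathcal T$.

*Step 4: the factors.* On $Z^a$ we have $N^2=(a^2-1)\mathrm{Id}$. If $|a|<1$, Lemma 7(2) applied to $N/\sqrt{1-a^2}$ shows that $\nabla f^a$ is linear.

Suppose that $|a|\ge1$, and let $\xi=(h,h^*)$ and $\eta=(l,l^*)$ belong to such a tangent space of $G^a$. Then

$$0\le q(N\xi)=(1-a^2)\,q(\xi)\le0.$$

The Cauchy–Schwarz inequality on $\mathcal T$ gives $[N\xi,\eta]=0$. We also have $[KN\xi,\eta]=0$. Since $N$ anticommutes with $K$, we can write $N(h,h^*)=(N_1h^*,N_2h)$, and the two identities become

$$\langle l^*,N_1h^*\rangle=\langle N_2h,l\rangle=0.$$

Both coordinate projections of $G^a$ have nonempty interior. By the area formula, each projection maps $\mathcal T$ onto its target on a set of positive measure. Hence $N_1=N_2=0$. It follows that $a=\pm1$ and $K'=aK$ on $Z^a$.

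*Step 5: conclusion.* Let $X_2$ be the factor with $a=-1$, and let $X_1$ be the sum of the other factors. The point $Tx$ is the $Y$-coordinate of $\Psi(x,\nabla f(x))$. By Step 4, it equals $U(x_1,\nabla f_2(x_2))$ for a linear map $U$. This map is bijective, because $\Omega_g$ is open and $\dim X=\dim Y$.

Finally, $g\circ U$ and $f_1+f_2^*$ have the same domain and the same symmetrized Bregman distance. Their difference has constant derivative along each segment, so it is affine. ∎

The theorem is global in nature. The following example uses the complex structure carried by solutions of $\det D^2f=1$ in the plane (compare [10]).

**Example 14.** On the half-plane $x_2>0$, let

$$f(x_1,x_2)=\frac{x_1^2}{2x_2}+\frac{x_2^3}{6}.$$

Its Hessian $\Theta$ is positive definite with determinant one. It is not a Legendre function, since $\nabla f(0,x_2)\to0$ as $x_2\to0$. Let $\mathsf j$ be rotation through a right angle, and put

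$$Tx=\frac{x+\mathsf j\nabla f(x)}{\sqrt2},\qquad T'x=\frac{\nabla f(x)+\mathsf jx}{\sqrt2}.$$

Since $\Theta\mathsf j\Theta=\mathsf j$, we have $(\mathsf j\Theta)^2=-\mathrm{Id}$ and $DT'=\Theta\,DT$. So $T$ is locally invertible, and locally $T'\circ T^{-1}$ is the gradient of a smooth function $g$ with positive definite Hessian. Expanding the scalar product gives

$$W_g(Tx,Ty)=\langle T'x-T'y,Tx-Ty\rangle=W_f(x,y).$$

The three entries of $\Theta$ are linearly independent functions on every open set, so $f$ has no nontrivial local splitting. The map $T$ is affine neither in $x$ nor in $\nabla f(x)$. Thus the conclusion of Theorem 13 fails for maps defined only between neighborhoods.

**Remark 15.** The cone of positive definite matrices is not a nontrivial Cartesian product. Hence, for every Legendre function $f$ with this domain, a bijection of the cone preserving $W_f$ is affine in $x$ or affine in $\nabla f(x)$. For $f=-\log\det$ the second alternative accounts for matrix inversion. We do not know whether Theorem 13 extends to all Legendre functions on infinite-dimensional reflexive spaces; the proof of Theorem 10 depends on homogeneity through Proposition 5.

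## References

[1] M. Bounkhel, "Iterative methods for nonconvex equilibrium problems in uniformly convex and uniformly smooth Banach spaces," Hindawi, 2015.

[2] R. V. Kadison, "Isometries of operator algebras," *Annals of Mathematics*, vol. 54, pp. 325–338, 1951.

[3] S. Mazur and S. Ulam, "Sur les transformations isométriques d'espaces vectoriels normés," *Comptes Rendus de l'Académie des Sciences*, vol. 194, pp. 946–948, 1932.

[4] D. Ilišević and A. Turnšek, "On Wigner's theorem in smooth normed spaces," *Aequationes Mathematicae*, vol. 94, pp. 1257–1267, 2020.

[5] L. Molnár, J. Pitrik, and D. Virosztek, "Maps on positive definite matrices preserving Bregman and Jensen divergences," arXiv:1509.02316.

[6] L. Molnár and P. Szokol, "Transformations on positive definite matrices preserving generalized distance measures," *Linear Algebra and its Applications*, vol. 466, pp. 141–159, 2015.

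[7] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[8] S. Simons, *From Hahn–Banach to Monotonicity*, vol. 1693 of *Lecture Notes in Mathematics*, Springer, 2008.

[9] F. R. Harvey and H. B. Lawson Jr., "Split special Lagrangian geometry," arXiv:1007.0450.

[10] O. Baues and V. Cortés, "Realisation of special Kähler manifolds as parabolic spheres," arXiv:math/9911079.

[11] Z. Lu, "A note on special Kähler manifolds," *Mathematische Annalen*, vol. 313, pp. 711–713, 1999.

[12] A. Brøndsted and R. T. Rockafellar, "On the subdifferentiability of convex functions," *Proceedings of the American Mathematical Society*, vol. 16, pp. 605–611, 1965.

[13] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[14] K.-J. Engel and R. Nagel, *One-Parameter Semigroups for Linear Evolution Equations*, Springer, 2000.

[15] H. Brezis, "On a characterization of flow-invariant sets," *Communications on Pure and Applied Mathematics*, vol. 23, pp. 261–263, 1970.

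[16] A. Browder, "On Bernstein's inequality and the norm of Hermitian operators," *American Mathematical Monthly*, vol. 78, pp. 871–873, 1971.

[17] E. Behrends, "$L^p$-Struktur in Banachräumen," *Studia Mathematica*, vol. 55, pp. 71–85, 1976.

[18] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
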